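\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Reading Features from a Random Superposition\\ with One Hidden Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $m$ bounded real features, at most $k$ of which are non-zero, are stored linearly in $\R^d$. Compressed sensing recovers them when $d$ is nearly linear in $k$, whereas Garg, Kleinberg and Peng showed that a linear probe needs $d$ to be nearly quadratic in $k$. This leaves open what the standard nonlinear probe, a ReLU network with one hidden layer, can achieve. We answer this question for Gaussian feature directions. Up to logarithmic factors, a probe of width $W$ can read a feature with error $\epsilon$ on all inputs if and only if
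\[
d\gtrsim \min\Big\{\frac{k^2}{\epsilon^2},\ \frac{k^{3/2}}{\epsilon}\sqrt{1+\frac mW}\Big\}.
\]
Thus, for constant error, fewer than $m/k$ neurons are no better than a linear probe, $m$ neurons lower the exponent from $2$ to $3/2$, and any smaller exponent requires width $\exp(k^{\Omega(1)})$. The lower bound makes no assumption on the size of the weights, and its general form applies to any dictionary after a random perturbation. It complements a result of Bamberger, Heckel and Krahmer for scale invariant networks by treating networks with biases on a bounded domain. We also show that some assumption on the dictionary is necessary: for specially designed directions, polynomial width and $d=O_\epsilon(k^{4/3}\log m)$ suffice.
\end{abstract}

\section{Introduction}

Much of the work on interpreting language models assumes that a layer stores many more features than it has dimensions, each along its own direction. This is known as superposition~\cite{elhage}. In the usual model, the feature values form a $k$-sparse vector $x\in[-1,1]^m$, and the layer holds $y=Ax\in\R^d$, where $d\ll m$. The matrix $A$ is called the dictionary. A probe for the $i$-th feature is a function $f$ with $f(Ax)\approx x_i$ for all such $x$.

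How large $d$ has to be depends on the class of probes. For unrestricted probes, $d=O(k\log(em/k))$ is enough by compressed sensing~\cite{FR}. For linear probes with error $\epsilon$, Garg, Kleinberg and Peng~\cite{GKP} proved that a random dictionary with $d=O_\epsilon(k^2\log m)$ works and that every dictionary needs $d=\Omega_\epsilon(k^2\log(m/k)/\log k)$, provided $m>5k^3/\epsilon^2$. Their lower bound extends to a linear probe followed by an activation function. As the survey~\cite{survey} points out, it does not cover decoders with further nonlinear computation. The first such decoder is a network with one hidden layer. It is a common nonlinear probe in experiments~\cite{GT}, and it has the form of one feedforward block of a transformer.

In this work, we ask which dimension such a probe needs, as a function of its width. For unlimited width, universal approximation gives the same answer as compressed sensing. For polynomial width, we are not aware of a lower bound with an exponent of $k$ larger than one.

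Our starting point is an observation of Bamberger, Heckel and Krahmer~\cite{BHK} on scale invariant recovery. On a cone of signals, rescaling makes the biases of a network irrelevant. Without biases, the identity $\phi(t)-\phi(-t)=t$ for the ReLU function $\phi$ shows that $f(y)-f(-y)$ is linear. So a suitable signed combination of inputs exposes only a linear function of $Ax$, and the rank of $A$ limits what such a function can do. In the present setting, this shows that a probe without biases is no better than a linear one, whatever its width. With biases and bounded features, the inputs cannot be rescaled and the conclusion is false. Our lower bound resembles this argument in that it also isolates a linear function of $Ax$.

\subsection{Contributions of this work}

We determine, up to logarithmic factors, the dimension that a probe with one hidden layer needs for a Gaussian dictionary, in terms of the sparsity, the error, the number of features and the width. For polynomial width of at least $m$, the exponent of $k$ is exactly $3/2$.

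The main part is the lower bound. We construct two distributions on sparse inputs which differ in the $i$-th feature. To see where the exponent comes from, let the error be constant. The $i$-th column of $A$ is a combination of the other columns whose coefficients have $\ell_1$ norm about $\sqrt d$. It can therefore be cancelled on average by about $k$ random features of amplitude $\sqrt d/k$. About $k$ further random features of constant amplitude blur the bias of every normalized neuron at the scale $\sqrt{k/d}$. If $\sqrt d/k\ll\sqrt{k/d}$, that is, if $d\ll k^{3/2}$, every neuron responds smoothly to the small features. An interpolation formula for their amplitudes then leaves only the linear response, which we have cancelled. A separate argument shows that large weights cannot amplify the remaining error.

The matching probe estimates the interference of the other features by soft thresholding sums over groups of features. Finally, we show that the exponent $3/2$ can be lowered to $4/3$ either by a second hidden layer or by a specially designed dictionary. We do not determine the best exponent over all dictionaries.

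Section~\ref{sec:main} contains the precise statements. The lower bounds are proved in Section~\ref{sec:lower}, the upper bounds for random dictionaries in Section~\ref{sec:upper}, and the result on designed dictionaries in Section~\ref{sec:designed}. Section~\ref{sec:discussion} describes what remains open.

\subsection{Related work}

\paragraph{Capacity of superposition.}
The closest work is~\cite{GKP}, whose model and error criterion we use. If a probe only has to succeed with high probability for a fixed input, then $d=O_\epsilon(k\log m)$ suffices already for linear probes~\cite{vompa}. The dimension needed by a single layer of threshold readouts of a random code is analyzed in~\cite{ballbox}. The gap between one-step encoders and iterative sparse inference is studied in~\cite{oneill,pacela}, and~\cite{oneill} includes experiments with encoders that have a hidden layer. Our results concern all inputs and all networks of a given width.

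\paragraph{Shallow networks for sparse recovery.}
It is shown in~\cite{BHK} that recovery with small relative error on the whole cone of sparse vectors is impossible with one hidden layer when $d\ll m$, and possible with two. That work gives no bounds on the width. Koehler and Risteski~\cite{KR} compare shallow ReLU networks with polynomials in a sparse regression model. Deep decoders can be obtained by unrolling thresholding algorithms~\cite{GL,chen}. Our upper bounds use the standard analysis of such algorithms by restricted isometries, see~\cite{BD} and~\cite[Chapter~6]{FR}. In particular, we regard Proposition~\ref{prop:depth} as a routine consequence of that analysis.

\paragraph{Lower bounds for one hidden layer.}
Exponential lower bounds on the width are known for specially constructed target functions~\cite{ES,daniely,SRV}. On bounded domains they often require a bound on the weights; see~\cite{safran,ZR} for recent results without this assumption. In our problem the target is only prescribed on a union of low-dimensional pieces, and it is linear on each of them.

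\paragraph{Techniques.}
Pairs of distributions with matching moments are a classical tool for statistical lower bounds~\cite{CL}. Interpolation at the squares appears in \v{S}palek's dual polynomial for the OR function~\cite{spalek}. Expansions with uniformly small coefficients are known as Kashin representations~\cite{LV}. Our designed dictionary combines group testing measurements with Gaussian ones, as in~\cite{FGM}, and its probe is obtained by the sampling argument of Maurey and Barron~\cite{barron}.

\subsection{Notation}

We write $\phi(t)=\max\{t,0\}$ and $[m]=\{1,\dots,m\}$. The columns of $A\in\R^{d\times m}$ are $a_1,\dots,a_m$. We call $A$ \emph{Gaussian} if its entries are independent with distribution $N(0,1/d)$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\|x\|_0$ is the size of the support of $x$. Let
\[
\Sigma_k=\{x\in[-1,1]^m:\|x\|_0\le k\},\qquad \Sigma_k^+=\Sigma_k\cap[0,1]^m .
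\]
Throughout, $2\le k\le m$ and $0<\epsilon\le 1/3$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\begin{definition}
A shallow network of width $W$ is a function
\begin{equation}\label{eq:network}
f(y)=\ell(y)+\sum_{l=1}^W c_l\,\phi(\langle w_l,y\rangle+b_l),
\end{equation}
where $\ell:\R^d\to\R$ is affine and $w_l\in\R^d$, $b_l,c_l\in\R$ are arbitrary. A function $f$ is an $\epsilon$-probe for feature $i$ on a set $U\subset\R^m$ if $|f(Ax)-x_i|\le\epsilon$ for all $x\in U$.
\end{definition}

The linear part of $\ell$ can be replaced by two more neurons.

\section{Main Results}\label{sec:main}

We first state the results for Gaussian dictionaries, then the general lower bound behind them, and finally two ways to get below the exponent $3/2$. All lower bounds hold already for non-negative features, and all upper bounds hold for signed features.

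\subsection{Shallow probes for Gaussian dictionaries}

The critical dimension for width $W$ is
\[
d_*(W)=\min\Big\{\frac{k^2}{\epsilon^2},\ \frac{k^{3/2}}{\epsilon}\sqrt{1+\frac mW}\Big\}.
\]
The following statement is a consequence of Theorem~\ref{thm:lower} below.

\begin{corollary}[Necessary dimension]\label{cor:gaussian}
Let $A\in\R^{d\times m}$ be Gaussian with $C\log m\le d\le m/C$. With probability at least $1-C/m$, the following holds. If some feature has an $\epsilon$-probe on $\Sigma_k^+$ that is a shallow network of width $W\ge1$, and if $\log(mW/\epsilon)\le ck$, then
\[
d\ \ge\ \frac{c\,d_*(W)}{\log^4(mW/\epsilon)} .
\]
\end{corollary}

Apart from the logarithms, this bound is attained for every width.

\begin{theorem}[Sufficient dimension]\label{thm:upper}
Let $W\ge2$, and let $A\in\R^{d\times m}$ be Gaussian with $d\ge C\,d_*(W)\log m$. With probability at least $1-C/m$, every feature has an $\epsilon$-probe on $\Sigma_k$ that is a shallow network of width at most $W$.
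\end{theorem}

For constant $\epsilon$ and polynomial width, there are thus three regimes. Up to logarithms, the required dimension is $k^2$ for $W\le m/k$, it is $k^{3/2}\sqrt{m/W}$ for $m/k\le W\le m$, and it is $k^{3/2}$ for $W\ge m$.

\subsection{Shallow probes for more general dictionaries}

The lower bound only needs that no direction is nearly orthogonal to almost all columns.

\begin{definition}
Let $0<\gamma\le1$. An index $j$ is \emph{large} for $w\in\R^d$ if $|\langle w,a_j\rangle|\ge\gamma\|w\|/\sqrt d$. The dictionary $A$ is \emph{$\gamma$-spread} if $\|a_j\|\le1$ for all $j$ and every $w$ has at least $\gamma m$ large indices.
\end{definition}

\begin{theorem}\label{thm:lower}
Let $A\in\R^{d\times m}$ be $\gamma$-spread, and let the network~\eqref{eq:network}, with $W\ge1$, be an $\epsilon$-probe for some feature on $\Sigma_k^+$. Let $\mu\in[d^{-1/2},1]$ be such that all but at most $\gamma m/4$ indices $j$ satisfy
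\begin{equation}\label{eq:mu}
|\langle w_l,a_j\rangle|\le\mu\|w_l\|\qquad\text{for all }l\in[W].
\end{equation}
Then, with $c>0$ depending only on $\gamma$,
\begin{equation}\label{eq:Lambda}
\log\frac{kW}{\epsilon}\ge c\Lambda,\qquad\text{where}\quad
\Lambda=\min\Big\{\frac{k}{(\epsilon\mu d)^{2/3}},\ \Big(\frac{k^2}{\epsilon^2d}\Big)^{1/4},\ k\Big\}.
\end{equation}
\end{theorem}

The choice $\mu=1$ is always allowed. For $\epsilon=1/3$ and $d\ge k^{6/5}$, it gives
\begin{equation}\label{eq:exp}
W\ge \frac1{3k}\exp\big(ck/d^{2/3}\big).
\end{equation}
Lemma~\ref{lem:spread} shows that for $C\log m\le d\le m/C$, any dictionary with columns of norm at most one becomes spread, up to scaling, when a fixed small multiple of a Gaussian matrix is added. So~\eqref{eq:exp} holds for these perturbed dictionaries as well.

\subsection{Deeper probes and designed dictionaries}

\begin{proposition}\label{prop:depth}
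Let $t\ge1$, and let $A$ be Gaussian with $Ck(k/\epsilon^2)^{1/(t+1)}\log m\le d\le m$. With probability at least $1-C/m$, there is a ReLU network $F:\R^d\to\R^m$ with $t$ hidden layers of width at most $4m$ such that $\|F(Ax)-x\|_\infty\le\epsilon$ for all $x\in\Sigma_k$.
\end{proposition}

The case $t=1$ shows that in the regime $d\approx k^{3/2}$, all features can share one hidden layer. The case $t=2$ gives a separation. For $\epsilon=1/3$, $m=k^2$ and $d=\lceil Ck^{4/3}\log k\rceil$, two hidden layers of width $4k^2$ read all features. By~\eqref{eq:exp}, one hidden layer needs width $\exp(k^{1/9-o(1)})$ to read any one of them.

The last result shows that Theorem~\ref{thm:lower} fails without an assumption on $A$.

\begin{theorem}\label{thm:designed}
There is a dictionary $A\in\R^{d\times m}$ with $d\le Ck^{4/3}\epsilon^{-2/3}\log m$ for which every feature has an $\epsilon$-probe on $\Sigma_k$ that is a shallow network of width at most $(m/\epsilon)^C$.
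\end{theorem}

\section{Lower Bounds}\label{sec:lower}

In Sections~\ref{sec:smoothing} to~\ref{sec:conclusion}, we prove Theorem~\ref{thm:lower}, and constants may depend on $\gamma$. Let $i$ be the feature that is read by $f$. Put
\[
N=kW/\epsilon,\qquad K=\lfloor c_0\Lambda\rfloor,
\]
where $c_0\le\gamma/960$ is a small constant fixed in Section~\ref{sec:pair}. It is enough to derive a contradiction from the assumption
\begin{equation}\label{eq:assume}
K\ge C_1\log N,
\end{equation}
where $C_1$ is a large constant that is chosen last. We write $N^{O(1)}$ for a power of $N$ whose exponent is bounded in terms of $\gamma$, independently of $C_1$.

By~\eqref{eq:assume}, the numbers $K\le k\le m$ are as large as we wish. Since $\Lambda\ge1$, we also have $d\le k^2/\epsilon^2\le N^2$. Let $J$ be the set of indices $j\ne i$ that satisfy~\eqref{eq:mu}. It misses at most $\gamma m/4+1\le\gamma m/2$ indices. Hence every $w$ has at least $\gamma m/2$ large indices in $J$. We call $w\ne0$ \emph{flat} if $|\langle w,a_j\rangle|\le2\mu\|w\|$ for all $j\in J$.

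\subsection{Smoothing by background features}\label{sec:smoothing}

Let $p=k/(20m)$. The \emph{background} is the random vector $B\in\R^m$ with $B_j=\xi_jU_j$ for $j\in J$ and $B_j=0$ otherwise. Here $\xi_j$ is a Bernoulli variable with mean $p$, $U_j$ is uniform on $[1/8,1/4]$, and all these variables are independent.

Let $\cE_w$ be the event that $\xi_j=1$ for at least $n_0=\gamma k/80$ indices $j\in J$ that are large for $w$. The expected number of such indices is at least $2n_0$, so Chernoff's bound gives
\begin{equation}\label{eq:Ew}
\P(\cE_w^c)\le e^{-\gamma k/320}\le e^{-3K}.
\end{equation}
Note also that $K+1\le n_0$.

We identify $\theta=(w,b)\in\R^{d+1}$ with the affine function $\theta(y)=\langle w,y\rangle+b$. For $\|y\|\le k$, and in particular for $y\in A\Sigma_k^+$, we have $|\theta(y)|\le2k\|\theta\|$.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}[label=(\alph*)]
\item Let $\|w\|=1$, and let $g:\R\to[-1,1]$ be smooth with compact support. For every value of $\xi$ in $\cE_w$, the function $\bar g(s)=\E[g(s+\langle w,AB\rangle)\mid\xi]$ satisfies
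\[
|\bar g^{(n)}|\le(Cnd/k)^{n/2},\qquad 1\le n\le K+1.
\]
\item Let $\|\theta\|=1$, $y_0\in\R^d$, $0<\beta\le1$, and $y=y_0+\beta AB$. For all $s>0$,
\[
\P\big(|\theta(y)|\le s\text{ and }\|y\|\le k\big)\le CN^2s/\beta+e^{-3K}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split the large indices with $\xi_j=1$ into $n$ groups of size at least $n_0/(2n)$. The sum of $\langle w,a_j\rangle U_j$ over a group has a log-concave density and variance at least $\sigma^2=ck/(nd)$. Such a density is bounded by $1/\sigma$, see~\cite[Lemma~5.5]{LoV}. As it is unimodal, its distributional derivative is a measure of total variation at most $2/\sigma$. Up to reflection, $\bar g$ is the convolution of $g$ with these $n$ densities and one further probability measure. Placing one derivative on each density gives $|\bar g^{(n)}|\le(2/\sigma)^n$.

(b) We may assume $s\le1/2$. If $\|w\|<1/(4k)$, then $|b|>3/4$ and the event is empty. Otherwise, the density bound from (a) with $n=1$ shows that, given $\xi\in\cE_w$, the variable $\theta(y)$ has a density bounded by $C\sqrt{d/k}/(\beta\|w\|)\le CN^2/\beta$. Now use~\eqref{eq:Ew}.
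\end{proof}

\subsection{Two distributions that no neuron can distinguish}\label{sec:pair}

The next lemma allows us to imitate a tiny deterministic amplitude $h$ by a signed distribution that puts almost all of its mass on $0$.

\begin{lemma}\label{lem:interpolation}
Let $\Delta>0$ and $|h|\le\Delta/10$. Let $\lambda_0,\dots,\lambda_K$ be the Lagrange basis polynomials for the nodes $s_r=\Delta r^2$, $0\le r\le K$. Then $\sum_{r=1}^K|\lambda_r(h)|\le4|h|/\Delta$. Moreover, every smooth $\psi:\R\to\R$ with $|\psi^{(K+1)}|\le\Omega^{K+1}$ satisfies
\[
\Big|\sum_{r=0}^K\lambda_r(h)\psi(s_r)-\psi(h)\Big|\le2|h|\,\Omega\,(\Omega\Delta K)^K .
\]
\end{lemma}

\begin{proof}
For $r\ge1$, with both products taken over $q\in[K]\setminus\{r\}$,
\[
|\lambda_r(h)|=\frac{|h|}{\Delta r^2}\prod_q\Big|1-\frac{h}{\Delta q^2}\Big|\prod_q\frac{q^2}{|q^2-r^2|}.
\]
The first product is at most $e^{\pi^2/60}<1.2$. The second equals $2(K!)^2/((K-r)!\,(K+r)!)\le2$. Since $2.4\,\pi^2/6<4$, the first claim follows. By the Lagrange remainder formula, the interpolation error is at most
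\[
\frac{\Omega^{K+1}}{(K+1)!}\prod_{r=0}^K|h-s_r|\le\frac{\Omega^{K+1}}{(K+1)!}\cdot1.2\,|h|\,\Delta^K(K!)^2 ,
\]
which gives the second claim because $K!\le K^K$.
\end{proof}

We now construct the two distributions. Let $H=6\epsilon\sqrt d/(\gamma^2m)$. The convex set $\{\sum_{j\in J}h_ja_j:|h_j|\le H\}$ has support function
\[
H\sum_{j\in J}|\langle w,a_j\rangle|\ge H\,\frac{\gamma m}{2}\,\frac{\gamma\|w\|}{\sqrt d}=3\epsilon\|w\|,
\]
so it contains the ball of radius $3\epsilon$. Hence there is a vector $h$ supported in $J$ with
\begin{equation}\label{eq:h}
Ah=-3\epsilon a_i,\qquad\|h\|_\infty\le H .
\end{equation}
Put $\Delta=10H/p=1200\,\epsilon\sqrt d/(\gamma^2k)$. By the second term in~\eqref{eq:Lambda}, we have $\Delta K^2\le1/5$ if $c_0$ is small.

For $j\in J$, Lemma~\ref{lem:interpolation} gives $\sum_{r\ge1}|\lambda_r(h_j)|\le0.4p$. So we can choose a positive measure $\nu_j$ of mass $p$ on $\{s_1,\dots,s_K\}$ with $\nu_j(\{s_r\})\ge|\lambda_r(h_j)|$ for all $r\ge1$. Let $Z^0$ and $Z^1$ be random vectors that are supported in $J$, have independent entries, are independent of $B$, and satisfy
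\begin{equation}\label{eq:laws}
Z^0_j+h_j\sim(1-p)\,\delta_{h_j}+\nu_j,\qquad
Z^1_j\sim(1-p)\sum_{r=0}^K\lambda_r(h_j)\,\delta_{s_r}+\nu_j .
\end{equation}
The second measure is a probability measure by the choice of $\nu_j$ and because $\sum_r\lambda_r=1$. Both $Z_j^0$ and $Z_j^1$ take values in $[0,1/4]$, since $H\le\Delta/200$, and they are non-zero with probability at most $2p$. Finally, let
\[
X^0=B+Z^0,\qquad X^1=3\epsilon e_i+B+Z^1,\qquad Y^\alpha=AX^\alpha\quad(\alpha=0,1).
\]

\begin{lemma}\label{lem:pair}
We have $\E Y^0=\E Y^1$. For every flat $w$ and every measurable $g:\R\to[-1,1]$,
\[
|\E g(\langle w,Y^1\rangle)-\E g(\langle w,Y^0\rangle)|\le ke^{-K}.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:h},
\[
Y^0=3\epsilon a_i+AB+A(Z^0+h),\qquad Y^1=3\epsilon a_i+AB+AZ^1 .
\]
Interpolation is exact for linear functions, so the two laws in~\eqref{eq:laws} have the same mean. This proves the first claim.

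The second claim is a bound on a total variation distance. We may therefore assume that $\|w\|=1$ and that $g$ is smooth with compact support. Condition on a value of $\xi$ in $\cE_w$, and replace the entries of $Z^0+h$ by those of $Z^1$ one at a time. As a function of the $j$-th entry $s$, the conditional expectation has the form $\psi(s)=\E\,\bar g(\langle w,a_j\rangle s+V_j)$, where the random variable $V_j$ does not depend on $s$. By flatness and Lemma~\ref{lem:smooth}(a),
\[
|\psi^{(K+1)}|\le\Omega^{K+1},\qquad\Omega=C\mu\sqrt{Kd/k}.
\]
By the first term in~\eqref{eq:Lambda},
\[
\Omega\Delta K\le C\epsilon\mu d\,(K/k)^{3/2}\le Cc_0^{3/2}\le1/e
\]
if $c_0$ is small. This fixes $c_0$. By~\eqref{eq:laws} and Lemma~\ref{lem:interpolation}, each replacement changes the expectation by at most $2H\Omega e^{-K}$. As $mH=k\Delta/200$, the total change is at most $ke^{-K}/100$. The event $\cE_w^c$ contributes at most $2e^{-3K}$.
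\end{proof}

\subsection{Networks with unbounded weights}\label{sec:weights}

Lemma~\ref{lem:pair} controls each neuron separately. This is not yet enough, because nearly equal neurons may carry huge coefficients of opposite signs. We control these by restricting $f$ to suitable line segments.

Using $\phi(t)=(t+|t|)/2$, absorbing constant neurons and merging proportional ones, we rewrite the network, with new $\ell$ and $c_l$, as
\[
f=\ell+\sum_l c_l|\theta_l|.
\]
The sum has at most $W$ terms, the $\theta_l=(w_l,b_l)$ are unit vectors with $w_l\ne0$, and~\eqref{eq:mu} still holds on $J$. Furthermore,
\[
\rho(l,l')=\min\{\|\theta_l-\theta_{l'}\|,\|\theta_l+\theta_{l'}\|\}
\]
is a metric on the indices. We are free to change the sign of any $\theta_l$.

Let $\cG$ be the set of all $x\in[0,1]^m$ with the following properties:
\begin{itemize}
\item $\|x\|_0\le k/4$, and $x_j\le1/2$ for all $j\in J$;
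\item for every $l$, some $j\in J$ that is large for $w_l$ satisfies $x_j\ge1/8$.
\end{itemize}
The number $\|X^\alpha\|_0$ is at most one plus a sum of independent Bernoulli variables with total mean at most $3pm=0.15k$. Hence $\E\|Y^\alpha\|^2\le\E\|X^\alpha\|_0^2\le k^2$, and Chernoff's bound gives $\P(\|X^\alpha\|_0>k/4)\le e^{-k/180}\le e^{-3K}$. The same tail bound holds for $B$. Together with~\eqref{eq:Ew} and~\eqref{eq:assume}, this yields
\begin{equation}\label{eq:good}
\P(X^\alpha\notin\cG)\le(W+1)e^{-3K}\le e^{-K}.
\end{equation}

Let $\tau=\gamma/(32k\sqrt d)$. Join $l$ and $l'$ by an edge if $\rho(l,l')\le\tau/(2kW)$, and call the connected components \emph{clusters}. A cluster has diameter at most $\tau/(2k)$. It is \emph{active} if it contains an index $l_0$ such that $\theta_{l_0}$ is neither positive on all of $A\cG$ nor negative on all of $A\cG$. Let $I$ be the union of the active clusters.

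Such a $\theta_{l_0}$ vanishes at a point of norm at most $k/4$. Thus $|b_{l_0}|\le k\|w_{l_0}\|/4$ and $\|w_{l_0}\|\ge1/k$. It follows that
\begin{equation}\label{eq:wl}
\|w_l\|\ge1/(2k)\qquad\text{for all }l\in I.
\end{equation}
The other neurons have constant sign on $A\cG$. So there is an affine function $\ell'$ with
\begin{equation}\label{eq:split}
f=\ell'+\sum_{l\in I}c_l|\theta_l|\qquad\text{on }A\cG .
\end{equation}

\begin{lemma}\label{lem:weights}
If real numbers $(\Phi_l)_{l\in I}$ satisfy $|\Phi_l|\le1$ and $|\Phi_l-\Phi_{l'}|\le\rho(l,l')$, then
\[
\Big|\sum_{l\in I}c_l\Phi_l\Big|\le N^{O(1)}.
\]
\end{lemma}

\begin{proof}
It suffices to bound the sum over one active cluster $\cC$. Let $l_0\in\cC$ be as above, and choose signs such that $\|\theta_l-\theta_{l_0}\|\le\tau/(2k)$ for $l\in\cC$. Then $\rho(l,l')=\|\theta_l-\theta_{l'}\|$ for $l,l'\in\cC$.

\textbf{Step 1: A segment that crosses the cluster.}
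There are two points $x\in\cG$ at which $\theta_{l_0}(Ax)$ is non-negative and non-positive, respectively. In each of them, change an entry given by the second property of $\cG$ by $1/8$ in the appropriate direction. We obtain $x^+,x^-\in[0,1]^m$, each with at most $k/4$ non-zero entries and bounded by $5/8$ on $J$, such that
\[
\pm\theta_{l_0}(Ax^\pm)\ge\frac{\gamma}{8k\sqrt d}=4\tau .
\]
Hence $\pm\theta_l(Ax^\pm)\ge3\tau$ for $l\in\cC$. Put $\beta=\tau/k$ and
\[
x(t)=(1-t)x^-+tx^++\beta B .
\]
If $\|B\|_0\le k/4$, then $x(t)\in\Sigma_k^+$ for $t\in[0,1]$, and $\|\beta AB\|\le\tau$.

For any neuron $l$, the affine function $t\mapsto\theta_l(Ax(t))$ has slope $v_l=\langle w_l,A(x^+-x^-)\rangle$. This slope does not depend on $B$ and satisfies $|v_l|\le k$. If $v_l\neq0$, let $t_l\in\R$ be the zero of this function. For $l\in\cC$ and $\|B\|_0\le k/4$, we have
\begin{equation}\label{eq:inside}
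v_l\ge6\tau,\qquad 2\tau/k\le t_l\le1-2\tau/k .
\end{equation}

\textbf{Step 2: Separating the kinks.}
Let $l\in\cC$, and let $l'\ne l$ be any neuron with $v_{l'}\ne0$. The vector $\zeta=\theta_{l'}-(v_{l'}/v_l)\theta_l$ does not depend on $B$. Its norm is at least the distance from $\theta_{l'}$ to the line $\R\theta_l$, which is at least $\rho(l,l')/\sqrt2$. The function $t\mapsto\zeta(Ax(t))$ is constant, and evaluating it at $t_l$ gives
\[
\zeta(Ax^-+\beta AB)=v_{l'}(t_l-t_{l'}).
\]
Apply Lemma~\ref{lem:smooth}(b) to $\zeta/\|\zeta\|$ with $s=\beta/(2CN^2W^2)$, and take a union bound over the at most $W^2$ pairs. Since $1/2+(W^2+1)e^{-3K}<1$, we can fix a value of $B$ with $\|B\|_0\le k/4$ such that, for all these pairs,
\begin{equation}\label{eq:separated}
|t_l-t_{l'}|\ge\frac{s\,\rho(l,l')}{\sqrt2\,k}\ge\frac{\rho(l,l')}{N^{O(1)}} .
\end{equation}

\textbf{Step 3: A test function.}
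Set $\psi(t_l)=\Phi_l/v_l$ for $l\in\cC$. Set $\psi=0$ at $0$, at $1$, and at all $t_{l'}\in[0,1]$ with $l'\notin\cC$. By~\eqref{eq:inside} and~\eqref{eq:separated}, these conditions are consistent. Extend $\psi$ to $[0,1]$ by linear interpolation. For $l,l'\in\cC$, we have $|v_l-v_{l'}|\le k\rho(l,l')$ and therefore
\[
|\psi(t_l)-\psi(t_{l'})|\le\Big(\frac1{6\tau}+\frac{k}{36\tau^2}\Big)\rho(l,l').
\]
For $l\in\cC$ and $l'\notin\cC$, we have $|\psi(t_l)|\le1/(6\tau)$ and $\rho(l,l')>\tau/(2kW)$. With~\eqref{eq:inside} and~\eqref{eq:separated}, this shows $|\psi'|\le N^{O(1)}$.

The function $F(t)=f(Ax(t))$ on $[0,1]$ is piecewise linear with at most $W+1$ pieces. Since $f$ is an $\epsilon$-probe, $F$ takes values in $[-1/3,4/3]$. Hence $\int_0^1|F'|\le2(W+1)$. Each neuron with $t_l\in(0,1)$ adds $2c_l|v_l|$ to the jump of $F'$ at $t_l$. Integration by parts gives
\[
2\Big|\sum_{l\in\cC}c_l\Phi_l\Big|=\Big|\int_0^1\psi\,dF'\Big|=\Big|\int_0^1\psi'F'\,dt\Big|\le N^{O(1)}. \qedhere
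\]
\end{proof}

\subsection{Proof of the general lower bound}\label{sec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a continuous function $g$ on $\R^d$, define
\[
\cD(g)=\E\big[1_{\cG}(X^1)\,g(Y^1)\big]-\E\big[1_{\cG}(X^0)\,g(Y^0)\big].
\]
Since $X^1_i=3\epsilon$ and $X_i^0=0$, the probe property and~\eqref{eq:good} give
\begin{equation}\label{eq:gap}
\cD(f)\ge2\epsilon(1-e^{-K})-\epsilon\ge\epsilon/2 .
\end{equation}
We bound $\cD$ on the two parts of~\eqref{eq:split}.

\textbf{The active neurons.}
Let $\Phi(\theta)=\cD(|\theta|)$. Suppose that $\theta=(w,b)$ has norm at most $2$ and that $w$ is flat. Lemma~\ref{lem:pair}, applied to $t\mapsto\min\{|t+b|/(4k),1\}$, and~\eqref{eq:good} give
\begin{equation}\label{eq:Phi}
|\Phi(\theta)|\le4k(k+2)e^{-K}=:\eta .
\end{equation}
Let $s=e^{-K/2}$ and $l\in I$. By~\eqref{eq:wl} and~\eqref{eq:assume}, we have $3s\le1/(2k\sqrt d)\le\mu\|w_l\|$. So every $w$ with $\|w-w_l\|\le s$ is flat, because for $j\in J$,
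\[
|\langle w,a_j\rangle|\le\mu\|w_l\|+s\le2\mu(\|w_l\|-s)\le2\mu\|w\| .
\]
Thus~\eqref{eq:Phi} holds on the ball of radius $s$ around $\theta_l$. We claim that for $l,l'\in I$,
\begin{equation}\label{eq:Lip}
|\Phi(\theta_l)-\Phi(\theta_{l'})|\le N^{O(1)}e^{-K/2}\rho(l,l').
\end{equation}
Let $r=\rho(l,l')>0$. If $r\ge s$, the left-hand side is at most $2\eta r/s$, as required. If $r<s$, we use that $\Phi$ is even and write $\theta_{l'}=\theta_l+r\zeta$ with $\|\zeta\|=1$. On $A\cG$, the difference quotients
\[
q_u(y)=\frac{|\theta_l(y)+u\zeta(y)|-|\theta_l(y)|}{u},\qquad u>0,
\]
are bounded by $2k$ in absolute value, and $q_r(y)=q_s(y)$ unless $|\theta_l(y)|\le2ks$. By Lemma~\ref{lem:smooth}(b), applied conditionally on $Z^\alpha$,
\[
\frac{|\Phi(\theta_{l'})-\Phi(\theta_l)|}{r}=|\cD(q_r)|\le|\cD(q_s)|+8k\big(2CN^2ks+e^{-3K}\big).
\]
As $|\cD(q_s)|\le2\eta/s$, this proves~\eqref{eq:Lip}. Now~\eqref{eq:Phi}, \eqref{eq:Lip} and Lemma~\ref{lem:weights} give
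\[
\Big|\cD\Big(\sum_{l\in I}c_l|\theta_l|\Big)\Big|\le N^{O(1)}e^{-K/2}.
\]

\textbf{The affine part.}
For $y\in A\cG$, apply Lemma~\ref{lem:weights} with $\Phi_l=|\theta_l(y)|/(2k)$. Since $|f(y)|\le4/3$, it follows from~\eqref{eq:split} that $|\ell'(y)|\le N^{O(1)}$. On the other hand, Lemma~\ref{lem:smooth}(b) and~\eqref{eq:good} show that with positive probability, $X^0\in\cG$ and $|\ell'(Y^0)|\ge\|\ell'\|/(2CN^2)$. Hence $\|\ell'\|\le N^{O(1)}$. By Lemma~\ref{lem:pair}, $\E\ell'(Y^1)=\E\ell'(Y^0)$. So only the complement of $\cG$ contributes to $\cD(\ell')$, and the Cauchy--Schwarz inequality gives
\[
|\cD(\ell')|\le\sum_{\alpha=0}^1\E\big[1_{\cG^c}(X^\alpha)\,|\ell'(Y^\alpha)|\big]\le2\|\ell'\|\sqrt{1+k^2}\,e^{-K/2}.
\]

Together with~\eqref{eq:gap}, the two bounds yield $\epsilon/2\le N^{O(1)}e^{-K/2}$. Since $\epsilon\ge1/N$, this contradicts~\eqref{eq:assume} if $C_1$ is large enough.
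\end{proof}

\subsection{Random dictionaries}

\begin{lemma}\label{lem:spread}
Let $A=A_0+\kappa G$, where $A_0$ is a fixed matrix with columns of norm at most $1$, $G$ is Gaussian, and $0<\kappa\le1$. If $C\log m\le d\le m/C$, then $A/3$ is $(\kappa/6)$-spread with probability at least $1-C/m$.
\end{lemma}

\begin{proof}
All columns of $G$ have norm at most $2$ with probability at least $1-me^{-d/2}$. For a fixed unit vector $w$, the bound on the Gaussian density shows that $|\langle w,a_j\rangle|<\kappa/(2\sqrt d)$ has probability at most $1/\sqrt{2\pi}<0.4$.

Slabs in $\R^d$ form a class of VC dimension $O(d)$. So the expected maximal difference between the fraction of columns in a slab and its mean is at most $C\sqrt{d/m}$. This is~\cite[Theorem~8.3.23]{vershynin}, whose proof by symmetrization uses only the independence of the samples. By the bounded differences inequality, the maximal difference is at most $0.1$ with probability at least $1-e^{-cm}$. In this case, for every unit $w$, at least half of the columns satisfy $|\langle w,a_j\rangle|\ge\kappa/(2\sqrt d)$.
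\end{proof}

We will also use the standard bound on Gaussian singular values~\cite[Theorem~9.26]{FR}: with probability at least $1-2e^{-u^2/2}$, a Gaussian matrix $G\in\R^{d\times r}$ satisfies
\begin{equation}\label{eq:sv}
\big|\,\|Gv\|-1\,\big|\le(\sqrt r+u)/\sqrt d\qquad\text{for all unit }v\in\R^r .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:gaussian}]
By Lemma~\ref{lem:spread}, we may assume that $A/3$ is $\gamma$-spread with $\gamma=1/6$. Apply~\eqref{eq:sv} with $u^2=6r\log m$ to all submatrices with $r$ columns, for all $r\in[m]$. With probability at least $1-C/m$, each of them has squared norm at most $2+32r\log m/d$.

Let $\mu_0^2=\max\{64\log m/d,\ 16W/(\gamma m)\}$. If $r$ columns satisfy $|\langle w,a_j\rangle|>\mu_0\|w\|$, then $r\mu_0^2\le2+r\mu_0^2/2$, so $r\le4/\mu_0^2$. Hence at most $4W/\mu_0^2\le\gamma m/4$ indices violate~\eqref{eq:mu} for $\mu_0$. Theorem~\ref{thm:lower} therefore applies to $A/3$ and the probe $f(3\,\cdot)$ with $\mu=\min\{1,\mu_0\}$.

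Let $L=\log(mW/\epsilon)$, so that $L\ge c\Lambda$. If the constant in the assumption on $L$ is small enough, the minimum in~\eqref{eq:Lambda} is not attained by the third term. If it is attained by the second term, then $d\ge ck^2/(\epsilon^2L^4)$. If it is attained by the first, then $\epsilon\mu d\ge c(k/L)^{3/2}$. Since
\[
\mu\le C\max\big\{(1+m/W)^{-1/2},\ \sqrt{\log m/d}\,\big\},
\]
this implies $d\ge ck^{3/2}\sqrt{1+m/W}/(\epsilon L^{3/2})$ or $d\ge ck^3/(\epsilon^2L^4)$. In every case, $d\ge c\,d_*(W)/L^4$.
\end{proof}

\section{Probes from Soft Thresholding}\label{sec:upper}

This section contains the proofs of Theorem~\ref{thm:upper} and Proposition~\ref{prop:depth}. They rest on two standard lemmas. The soft thresholding function $S_\lambda(t)=\phi(t-\lambda)-\phi(-t-\lambda)$ uses two neurons, and we apply it to vectors entrywise.

\begin{lemma}\label{lem:soft}
Let $u$ be $k$-sparse, and let $M>0$. Suppose that $\|e_T\|\le M$ for all index sets $T$ with $|T|\le2k$, and put $\lambda=M/\sqrt k$. Then $S_\lambda(u+e)-u$ is $2k$-sparse and has norm at most $3M$.
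\end{lemma}

\begin{proof}
Fewer than $k$ entries of $e$ exceed $\lambda$ in absolute value. Let $T$ consist of their indices and the support of $u$. The difference vanishes outside $T$, and its entries in $T$ are bounded by $|e_j|+\lambda$. So its norm is at most $M+\sqrt{2k}\,\lambda\le3M$.
\end{proof}

\begin{lemma}\label{lem:rip}
Let $G$ be Gaussian with $d$ rows. Fix at most $m^r$ subspaces of its domain, each of dimension at most $r$. If $C\sqrt{r\log m/d}\le\delta\le1$, then with probability at least $1-m^{-2}$,
\[
|\langle Gv,Gv'\rangle-\langle v,v'\rangle|\le\delta\|v\|\|v'\|
\]
whenever $v$ and $v'$ lie in the same one of these subspaces.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:sv} with $u^2=2(r+3)\log m$ to the restriction of $G$ to each subspace, and take a union bound.
\end{proof}

In particular, for a Gaussian $G\in\R^{d\times m}$ and $C\sqrt{k\log m/d}\le\delta\le1$, we can use coordinate subspaces with $r=4k$ and $r=2$. With probability at least $1-2m^{-2}$, the matrix $E=G^TG-\mathrm{Id}$ satisfies
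\begin{equation}\label{eq:rip}
\|E_{T,T}\|\le\delta\quad\text{for }|T|\le4k,\qquad\max_{j,j'}|E_{jj'}|\le\delta/\sqrt k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to treat a fixed feature $i$ with failure probability $C/m^2$. Let $u=a_i/\|a_i\|$ and $t=(\langle u,a_j\rangle)_{j\ne i}$. For $x\in\Sigma_k$, let $x'=(x_j)_{j\ne i}$ and $y=Ax$. Then
\[
\langle u,y\rangle=\|a_i\|\,x_i+\langle t,x'\rangle .
\]
With the required probability, $\|a_i\|\ge1/2$ and $\|t\|_\infty\le\nu:=3\sqrt{\log m/d}$. The linear probe $\langle u,y\rangle/\|a_i\|$ then has error at most $2k\nu$. This proves the theorem if $d_*(W)=k^2/\epsilon^2$.

Otherwise, we estimate the interference $\langle t,x'\rangle$ from the part of $y$ that is orthogonal to $u$. Project the columns $a_j$, $j\neq i$, onto $u^\perp$, express them in an orthonormal basis that depends only on $a_i$, and multiply them by $\sqrt{d/(d-1)}$. Given $a_i$ and $t$, the resulting matrix $G\in\R^{(d-1)\times(m-1)}$ is Gaussian. Moreover, $Gx'$ is a linear function of $y$.

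Partition $[m]\setminus\{i\}$ into $n\le W/2$ groups of size at most $g=1+3m/W$. Let $V$ be the matrix whose $r$-th row equals $t$ on the $r$-th group and zero elsewhere. Then $\|V\|\le\nu\sqrt g$, the vector $Vx'$ is $k$-sparse, and its entries sum to $\langle t,x'\rangle$.

Apply Lemma~\ref{lem:rip} to the at most $m^{3k}$ subspaces spanned by $k$ coordinate vectors and $2k$ rows of $V$, repetitions being allowed. We can take $\delta=C\sqrt{k\log m/d}\le1$. Let $e=V(G^TG-\mathrm{Id})x'$. For every $2k$-sparse unit vector $z\in\R^n$,
\[
|\langle z,e\rangle|=|\langle GV^Tz,Gx'\rangle-\langle V^Tz,x'\rangle|\le\delta\nu\sqrt{gk}=:M .
\]
By Lemma~\ref{lem:soft} with $\lambda=M/\sqrt k$, the vector $S_\lambda(VG^TGx')$ is within $3M\sqrt{2k}$ of $Vx'$ in the $\ell_1$ norm. Therefore
\[
f(y)=\frac1{\|a_i\|}\Big(\langle u,y\rangle-\sum_{r=1}^nS_\lambda\big((VG^TGx')_r\big)\Big)
\]
is a shallow network of width $2n\le W$ whose error is at most
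\[
6M\sqrt{2k}\le Ck^{3/2}\sqrt g\,\frac{\log m}{d}\le\epsilon . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
We may assume that $E=A^TA-\mathrm{Id}$ satisfies~\eqref{eq:rip} with $3\delta=(\epsilon/\sqrt k)^{1/(t+1)}$. For $y=Ax$, put $x^0=0$ and
\[
z^r=x^r+A^T(y-Ax^r)=x+E(x-x^r),\qquad x^{r+1}=S_{\delta(3\delta)^r}(z^r).
\]
By induction and Lemma~\ref{lem:soft}, the vector $x-x^r$ is $2k$-sparse and has norm at most $(3\delta)^r\sqrt k$. Hence
\[
\|z^t-x\|_\infty\le\frac{\delta}{\sqrt k}\,\|x-x^t\|_1\le(3\delta)^{t+1}\sqrt k=\epsilon .
\]
The map $y\mapsto z^t$ has $t$ hidden layers. Each uses $2m$ neurons for the thresholding and $2d$ neurons to pass on $y=\phi(y)-\phi(-y)$.
\end{proof}

\section{Designed Dictionaries}\label{sec:designed}

To prove Theorem~\ref{thm:designed}, we add sparse rows to a Gaussian matrix. Most of these rows receive no interference at all, so they can detect features of very small amplitude. The following expansion property is standard, and we include its proof for the parameters we need.

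\begin{lemma}\label{lem:hash}
Let $1\le n\le k$, $q=2^{17}k$ and $R=\lceil4k\log_2m/n\rceil$. There are maps $\pi_1,\dots,\pi_R:[m]\to[q]$ such that for every $S\subset[m]$ with $|S|\le k$, the set
\[
\mathrm{Bad}(S)=\big\{j\in[m]:\pi_r(j)\in\pi_r(S\setminus\{j\})\text{ for more than }R/4\text{ values of }r\big\}
\]
has fewer than $n$ elements.
\end{lemma}

\begin{proof}
Choose all values $\pi_r(j)$ independently and uniformly. Fix $S$ and a set $T$ of size $n$. For each $r$, reveal $\pi_r$ first on $S\setminus T$ and then on the elements of $T$ one by one. Call $(j,r)\in T\times[R]$ a repetition if the value $\pi_r(j)$ has appeared before for this $r$. Given the past, this has probability at most $2k/q=2^{-16}$.

If $T\subset\mathrm{Bad}(S)$, then for more than $nR/4$ pairs $(j,r)\in T\times[R]$, the value $\pi_r(j)$ is shared with another element of $S\cup T$. At least half of these pairs are repetitions. This has probability at most $2^{nR}(2^{-16})^{nR/8}=2^{-nR}\le m^{-4k}$. There are at most $m^{3k}$ pairs $(S,T)$.
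\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:designed}]
Define $\delta$ by $\delta^3=\epsilon/(20\sqrt k)$. Let $G$ be a matrix with $O(k\delta^{-2}\log m)$ rows such that $E=G^TG-\mathrm{Id}$ satisfies~\eqref{eq:rip}. Take the maps of Lemma~\ref{lem:hash} for $n=\lceil\delta^2k\rceil$. We let $y=Ax$ consist of $Gx$ and the $qR$ sums
\[
y_{r,a}=\sum_{j:\,\pi_r(j)=a}x_j,\qquad r\in[R],\ a\in[q].
\]
Then $d\le Ck\delta^{-2}\log m\le Ck^{4/3}\epsilon^{-2/3}\log m$. Fix $x\in\Sigma_k$, and put $S=\supp x$ and $T=S\cup\mathrm{Bad}(S)$. We have $|\mathrm{Bad}(S)|\le\delta^2k$ and $|T|\le2k$.

\textbf{Step 1: Detecting the support.}
Let $n_1=\lceil3/\delta^2\rceil$ and $\chi(s)=|n_1^{-1}\sum_{r=1}^{n_1}e^{\mathrm{i}\pi rs}|^2$. Then $0\le\chi\le1$, $\chi(0)=1$, and $\chi(s)\le(n_1s)^{-2}\le1/9$ for $\delta^2\le|s|\le1$. Define
\[
p_j(y)=1-\frac1R\sum_{r=1}^R\chi(y_{r,\pi_r(j)})\in[0,1].
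\]
If $j\notin\mathrm{Bad}(S)$, then $y_{r,\pi_r(j)}=x_j$ for at least $3R/4$ values of $r$. So for such $j$, we have $p_j\le1/4$ if $x_j=0$, and $p_j\ge2/3$ if $|x_j|\ge\delta^2$. Let $\omega=(\delta/m)^3$, $n_2=\lceil18\log(1/\omega)\rceil$, and
\[
Q_j=\sum_{r>n_2/2}\binom{n_2}{r}p_j^r(1-p_j)^{n_2-r}\in[0,1].
\]
By Hoeffding's inequality, $Q_j\le\omega$ for $j\notin T$, and $Q_j\ge1-\omega$ if $j\notin\mathrm{Bad}(S)$ and $|x_j|\ge\delta^2$.

Put $Q=\diag(Q_j)$ and $v=(\mathrm{Id}-Q)x$. The vector $v$ is supported in $S$. Its entries are bounded by $1$ on $\mathrm{Bad}(S)$ and by $\delta^2$ elsewhere. Hence $\|v\|^2\le\|v\|_1\le2\delta^2k$.

\textbf{Step 2: Removing the interference.}
Consider the following function of $y$:
\[
z=(\mathrm{Id}-EQ+EQEQ)\,G^TGx .
\]
Expanding $G^TG=\mathrm{Id}+E$ gives
\[
z-x=Ev-EQEv+EQEQEx .
\]
On the right-hand side, keep $v$ fixed and replace $Q$ by the matrix $\bar Q$ in which the entries outside $T$ are set to zero. Since $\|E\|\le m$ and $\|Q-\bar Q\|\le\omega$, this changes the vector by at most $3m^3\omega\sqrt k=3\delta^3\sqrt k$. By~\eqref{eq:rip}, every row of $E$ has norm at most $\sqrt2\,\delta$ on $T$, and $\|E_{T,T}\|\le\delta$. So the three resulting terms have $\ell_\infty$ norms at most
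\[
\frac{\delta}{\sqrt k}\|v\|_1,\qquad\sqrt2\,\delta^2\|v\|,\qquad\sqrt2\,\delta^3\|x\| .
\]
Each of these is at most $2\delta^3\sqrt k$. Thus $\|z-x\|_\infty\le9\delta^3\sqrt k\le\epsilon/2$.

\textbf{Step 3: Passing to one hidden layer.}
Call a quantity moderate if it is at most $(m/\epsilon)^C$. The sum of the absolute values of the coefficients of a trigonometric polynomial is subadditive and submultiplicative. This sum equals $1$ for $\chi$. So it is at most $1$ for $1-p_j$, at most $2$ for $p_j$, and at most $3^{n_2}$ for $Q_j$, which is moderate. It follows that $z_i=\sum_{j=1}^mP_j(y)L_j(y)$, where $L_j(y)=(G^TGx)_j$ is linear in $y$ and $P_j$ is a real trigonometric polynomial with moderate frequencies and moderate coefficient sum.

Replace $L_j$ by $\sin(\beta L_j)/\beta$, which differs from it by at most $\beta^2|L_j|^3/6$. For a suitable $\beta$ with $1/\beta$ moderate, we obtain a finite sum
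\[
F(y)=\sum_r\alpha_r\cos(\langle w_r,y\rangle+b_r)
\]
with $|F-z_i|\le\epsilon/4$ on $A\Sigma_k$. Let $M\ge2$ be a moderate bound for $\sum_r|\alpha_r|$, for all $\|w_r\|$, and for the norms of all points of $A\Sigma_k$.

Draw $n_3$ indices independently with probabilities proportional to $|\alpha_r|$, and form the corresponding unbiased empirical average for $F$. This average has coefficient sum at most $M$, and both it and $F$ are $M^2$-Lipschitz. Apply Hoeffding's inequality on an $\epsilon/(32M^2)$-net of the ball of radius $M$. For $n_3=\lceil CdM^2\epsilon^{-2}\log(M/\epsilon)\rceil$, some outcome is within $\epsilon/8$ of $F$ on this ball. Finally, replace each cosine by a piecewise linear interpolant on the relevant interval, which has length at most $2M^2$. With $O(M^3/\epsilon)$ neurons per cosine, this adds an error of at most $\epsilon/8$. The result is a shallow network of moderate width and an $\epsilon$-probe for feature $i$.
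\end{proof}

\section{Discussion}\label{sec:discussion}

For random feature directions, one hidden layer of polynomial width closes exactly half of the gap between the exponents of linear probes and of compressed sensing. It gains nothing beyond logarithmic factors until its width is about $m/k$. So in this model, a narrow nonlinear probe may do no better than a linear one even though a wider or deeper probe reads the feature accurately. This is a statement about the worst case over sparse inputs with real amplitudes. The hard inputs contain many weak features, and our lower bound does not apply to binary features or to typical inputs.

Two questions remain. First, the logarithmic factors in Corollary~\ref{cor:gaussian} and Theorem~\ref{thm:upper} do not match. Second, if the dictionary may be chosen freely, we only know that the best exponent for signed features and polynomial width lies between $1$ and $4/3$. A lower bound for all dictionaries would have to deal with sparse vectors in the row space of $A$, for which the smoothing in Lemma~\ref{lem:smooth} fails.

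\end{document}
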